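\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Lu}{\mathbf L^{1}}
\newcommand{\Ca}{\mathbf C^{\alpha}}
\newcommand{\one}{\mathbf 1}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Cancelling ridge functions: a short proof of scattering decay\\ for geometrically regular images}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Edges produce large wavelet coefficients, however regular they are as curves. Cuvelle--Magar and Mallat showed that their regularity is recovered by filtering the modulus of these coefficients with a second, perpendicular wavelet of scale $2^{j'}$. For images which are $\Ca$ outside $\Ca$ edges, with $1\le\alpha\le2$, the resulting scattering coefficients have an $\Lu$ norm $O(2^{sj'})$ for all $s<\alpha$. We give a short elementary proof of this theorem. The cascade of the two wavelets is exactly zero on the sum of a ridge function and an affine function. A scattering coefficient is thus bounded by the local distance from the image to such a sum, which is estimated by a Taylor inequality. No estimate on the first wavelet layer is needed, and all pairs of scales are treated together. The proof also reaches the endpoint $s=\alpha$ and uses no smoothness of the wavelet.
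\end{abstract}

\section{Introduction}

Images which are regular outside a finite number of regular curves are a standard model in estimation and approximation theory \cite{KT}. Wedgelets \cite{Donoho}, curvelets \cite{CD} and bandlets \cite{PM} exploit the regularity of these curves with vectors whose shape follows the edges. A scattering transform \cite{Mallat,BM} has no such vectors. It alternates wavelet convolutions with a modulus, in the manner of a convolutional network. The main theorem of Cuvelle--Magar and Mallat \cite[Theorem 3.2]{CM} shows that it nevertheless measures the Lipschitz exponent $\alpha$ of edges. If the two wavelets are perpendicular and the second one has scale $2^{j'}$, then scattering coefficients have an $\Lu$ norm $O(2^{sj'})$ for each $s<\alpha$. Section \ref{sec:background} recalls the image model and the wavelets.

The original proof, which is the only one that we know of, follows the image through the two layers. It first bounds the wavelet coefficients of edges which are aligned with the vanishing moments of the first wavelet, of scale $2^j$. For the other edges it separates the ranges $j'\ge j/\alpha$ and $j'<j/\alpha$. In the second range it differentiates the wavelet coefficients along the edge, through a change of variables which comes from bandlet theory \cite{PM}. Wavelet tails are truncated at each step, with an arbitrarily small loss in the exponent.

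This paper approximates the image before applying any wavelet. A ridge function is constant along one direction. Whatever this direction and whatever the profile across it, one of the two wavelets cancels it. Since the modulus is contractive, it only remains to compare the image with a ridge function, up to an affine term. Section \ref{sec:scattering} states the resulting theorem, which includes $s=\alpha$, and relates the argument to earlier work. Appendix \ref{app:proof} gives the complete proof, which relies on no result of \cite{CM} or of wavelet theory. We do not address the minimax denoising conjecture of \cite{CM}.

\section{Geometrically regular images and directional wavelets}
\label{sec:background}

This section sets out the hypotheses of \cite{CM}. As in that paper, the square $Q=[0,1]^2$ is identified with the torus. An image is thus a $\mathbb Z^2$-periodic function on $\R^2$, and a side of $Q$ across which it is singular counts as an edge. Convolutions are computed over $\R^2$, which amounts to periodising the wavelets, and the $\Lu$ norm of a periodic function is computed over $Q$. We write $B(u,r)$ for the open disc of centre $u$ and radius $r$, and $|E|$ for the area of a set $E$.

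\subsection{Image model}

Let $1\le\alpha\le2$. A function $f$ is uniformly Lipschitz $\alpha$ on a domain if, at each point $u$, it has a Taylor polynomial $q_u$ of degree less than $\alpha$ whose error at any other point $x$ is at most $L|x-u|^\alpha$. We call \emph{arc} the graph, in some orthonormal coordinates, of a uniformly Lipschitz $\alpha$ function on a compact interval. An arc has a finite length. Cutting the edge curves into arcs, the model of \cite{PM} and \cite[Definition 2.1]{CM} reads as follows.

\begin{definition}
\label{def:model}
Let $\Gamma$ be the union of finitely many arcs and of their integer translates. If $\alpha>1$, suppose that no two of these arcs leave a common point in the same direction. An image is $\Ca$ geometrically regular, with edges $\Gamma$, if it is uniformly Lipschitz $\alpha$ with a bounded H\"older norm on the regions delimited by $\Gamma$.
\end{definition}

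The condition on directions excludes tangential intersections. It allows corners and crossings, as well as consecutive arcs of a regular curve, which leave their common endpoint in opposite directions. The H\"older norm bounds the image and the slopes of its Taylor polynomials, as in the proofs of \cite{CM}. We set $f=0$ on the closed null set $\Gamma$, so that $f$ is a Borel function defined everywhere.

The regularity of $f$ and of its edges is used through two inequalities, with a fixed constant $L$. For $u\notin\Gamma$, the polynomial $q_u$ is affine, $q_u(u)=f(u)$, and
\begin{equation}
\label{eq:taylor}
|f(u)|\le L,\qquad |\nabla q_u|\le L,\qquad |f(x)-q_u(x)|\le L|x-u|^\alpha\quad\text{if the segment $[u,x]$ avoids }\Gamma .
\end{equation}
If $\alpha>1$ and $e$ is a unit tangent to an arc $\gamma$ at a point $p$, then the Taylor inequality for the graph gives
\begin{equation}
\label{eq:flat}
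\forall x\in\gamma,\qquad \operatorname{dist}(x,\,p+\R e)\le L|x-p|^\alpha .
\end{equation}

\subsection{Directional vanishing moments}
\label{sec:wavelets}

A complex wavelet $\psi$ is rotated and dilated into
\[
\psi_j^k(u)=2^{-2j}\,\psi(2^{-j}r_k u),\qquad j\in\mathbb Z,\quad 0\le k<4,
\]
where $r_k$ is the rotation of angle $-k\pi/4$. All these wavelets have the same $\Lu(\R^2)$ norm. We suppose that
\begin{itemize}
\item[(W1)] $|\psi(u)|\le A\max(1,|u|)^{-5}$ for some constant $A$;
\item[(W2)] $\int q(u)\,\psi(u)\,du=0$ for each affine function $q$;
\item[(W3)] $\psi$ has a zero integral on each line whose angle is in $[-\pi/4,\pi/4]$.
\end{itemize}
The wavelets of \cite[Theorem 3.2]{CM} satisfy these conditions. Their fast decay implies (W1), their two vanishing moments are (W2), and the first of their two directional vanishing moments is (W3). They are also assumed to be $\mathbf C^2$, which we do not need.

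Let $k^\perp=(k+2)\bmod 4$. By (W3), $\psi_j^k$ has a zero integral on lines with an angle in $[(k-1)\pi/4,(k+1)\pi/4]$, and $\psi_{j'}^{k^\perp}$ on lines with an angle in $[(k+1)\pi/4,(k+3)\pi/4]$. Modulo $\pi$, these two intervals cover all directions.

\section{Decay of scattering coefficients}
\label{sec:scattering}

The following theorem contains \cite[Theorem 3.2]{CM}. We denote by $2^{j_M}$ the largest scale of the wavelet transform and by $[\cdot]$ the integer part.

\begin{theorem}
\label{th:main}
Let $\psi$ satisfy (W1)--(W3) and let $f$ be $\Ca$ geometrically regular, with $1\le\alpha\le2$. There is a constant $C$, depending only on $f$, $\alpha$ and $\psi$, such that
\begin{equation}
\label{eq:main}
\forall j\le j',\ \forall k<4,\qquad \big\|\,|f*\psi_j^k|*\psi_{j'}^{k^\perp}\big\|_1\le C\,2^{\alpha j'} .
\end{equation}
For each $s<\alpha$, these norms are therefore $O(2^{sj'})$ uniformly over $j\le j'\le j_M$, and
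\begin{equation}
\label{eq:sum}
\forall k<4,\qquad \sum_{j=-\infty}^{j_M}\ \sum_{j'=j+1}^{[j/\alpha]}2^{-sj'}\,\big\|\,|f*\psi_j^k|*\psi_{j'}^{k^\perp}\big\|_1<+\infty .
\end{equation}
\end{theorem}

Appendix \ref{app:proof} proves the theorem. It attaches to each point $u$ a function $h_u$ whose scattering coefficients vanish. This function copies the values of $f$ on a line through $u$ along the direction of the nearest edge, with a linear correction. The mean of $|f-h_u|$ over $B(u,r)$ is then bounded as follows, for $r<1$ and $\alpha>1$.
\begin{center}
\begin{tabular}{lccc}
\hline
$B(u,r)$ meets & no arc & one arc & several arcs\\
\hline
mean of $|f-h_u|$ & $O(r^\alpha)$ & $O(r^{\alpha-1})$ & $O(1)$\\
area of such points $u$ & $O(1)$ & $O(r)$ & $O(r^2)$\\
\hline
\end{tabular}
\end{center}
Each column has a product $O(r^\alpha)$, and the wavelets essentially select $r=2^{j'}$. The only properties of the modulus which are used are that it is $1$-Lipschitz and vanishes at $0$. The theorem thus also holds for the rectifiers considered in \cite{CM}.

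\paragraph{Comparison with the original proof}
We keep three ideas from \cite{CM}: the complementary cones of vanishing moments, the strip of width $r^\alpha$ which contains an edge, and the distinction between regular points, edges and corners. The difference is that the cancellation is applied to $h_u$, where it is exact. We never estimate the size or the regularity of $f*\psi_j^k$. This removes the first order bound \cite[Theorem 3.1]{CM} and the analysis of \cite[Lemma C.1]{CM}, with its two ranges of scales, its derivative estimates and its change of variables. Since the same $h_u$ serves at all radii, the wavelets need not be truncated and there is no loss in the exponent.

\paragraph{Related ideas}
Non-linear operators which vanish on all ridge functions were studied in vision by Zetzsche and Barth \cite{ZB} and by Krieger and Zetzsche \cite{KZ}, as detectors of curved edges and junctions. The local replacement of a $\Ca$ edge by a straight one is the principle of Donoho's wedgelets \cite{Donoho}. Contractivity of the modulus is a basic tool of scattering theory \cite{Mallat}. Amirkhani \cite[Proposition 3]{Amirkhani} bounds the response of a single filter having zero line integrals by a directional derivative, after subtracting a function which is constant along these lines. He deduces that the second order coefficient along a straight crack vanishes. We make a subtraction of this type in front of the whole non-linear cascade, for a discontinuous image.

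\appendix

\section{Proof of Theorem \ref{th:main}}
\label{app:proof}

The proof has two independent parts. Section \ref{app:ridge} only involves the wavelets and Section \ref{app:approx} only involves the image. They are combined in Section \ref{app:main}. We fix $k$ and $j\le j'$, and write
\[
\delta=2^{j'},\qquad Sf=|f*\psi_j^k|*\psi_{j'}^{k^\perp}.
\]
The letter $C$ stands for constants which depend only on $f$, $\alpha$ and $\psi$.

\subsection{Cancellation of ridge functions}
\label{app:ridge}

A \emph{ridge function} along a unit vector $e$ is a bounded Borel function $w$ such that $w(x+te)=w(x)$ for all $x\in\R^2$ and $t\in\R$.

\begin{lemma}
\label{lem:ridge}
If $h$ is the sum of a ridge function and an affine function, then $Sh=0$ and, for all $u\in\R^2$,
\begin{equation}
\label{eq:local}
|Sf(u)|\le C\,\delta^3\int_\delta^\infty\Big(\int_{B(u,r)}|f-h|\Big)\,\frac{dr}{r^6}.
\end{equation}
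The constant does not depend on $h$.
\end{lemma}

\begin{proof}
Let $h=w+q$, where $w$ is a ridge function along $e$ and $q$ is affine. Let $n$ be a unit vector orthogonal to $e$. An integrable filter $\varphi$ which has a zero integral on all lines parallel to $e$ cancels every ridge function along $e$, because
\[
w*\varphi(x)=\int w(x-bn)\Big(\int\varphi(ae+bn)\,da\Big)\,db=0 .
\]
By Section \ref{sec:wavelets}, one of $\psi_j^k$ and $\psi_{j'}^{k^\perp}$ is such a filter. By (W2), $|h*\psi_j^k|=|w*\psi_j^k|$. In the first case this function is zero. In the second case it is a ridge function along $e$, which is cancelled by $\psi_{j'}^{k^\perp}$. Hence $Sh=0$. Since $\big||z|-|z'|\big|\le|z-z'|$, we get
\begin{equation}
\label{eq:contraction}
|Sf|=|Sf-Sh|\le|f-h|*K,\qquad\text{where }K=|\psi_j^k|*|\psi_{j'}^{k^\perp}| .
\end{equation}

It remains to bound $K$. First, $K\le\|\psi_j^k\|_1\|\psi_{j'}^{k^\perp}\|_\infty\le C\delta^{-2}$. Next, (W1) and $j\le j'$ show that both wavelets are at most $A\delta^3|y|^{-5}$ in modulus at any point $y$. In the integral which defines $K(v)$, one of the two arguments has a norm at least $|v|/2$, so $K(v)\le C\delta^3|v|^{-5}$. Therefore
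\[
K(v)\le C\delta^3\max(\delta,|v|)^{-5}=5C\delta^3\int_\delta^\infty\one_{|v|<r}\,\frac{dr}{r^6}.
\]
Inserting this bound in (\ref{eq:contraction}) gives (\ref{eq:local}).
\end{proof}

\subsection{Local approximation by ridge functions}
\label{app:approx}

Let $\mathcal E_r$ be the set of $u\in Q$ such that $B(u,r)$ meets at least one arc, and $\mathcal C_r$ the set of those for which it meets at least two.

\begin{lemma}
\label{lem:approx}
For each $u\in Q\setminus\Gamma$ there is a sum $h_u$ of a ridge function and an affine function such that
\begin{equation}
\label{eq:approx}
\forall r>0,\qquad \frac1{r^2}\int_{B(u,r)}|f-h_u|\le C\Big(r^\alpha+r^{\alpha-1}\one_{\mathcal E_r}(u)+\one_{\mathcal C_r}(u)\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $p$ be a point of $\Gamma$ nearest to $u$, and $e$ a unit tangent at $p$ to an arc which contains $p$. If $\alpha=1$ or if $\Gamma$ is empty, take any unit vector $e$. Let $P$ be the orthogonal projection on the line through $u$ which is perpendicular to $e$, and define
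\[
h_u(x)=f(Px)+\nabla q_u\cdot(x-Px).
\]
The first term is a ridge function along $e$ and the second one is affine. If $x\in B=B(u,r)$, then $Px\in B$ and $|x-Px|<r$, so
\begin{equation}
\label{eq:crude}
|f(x)-h_u(x)|\le|f(x)-f(Px)|+Lr\le 2L+Lr .
\end{equation}
This proves (\ref{eq:approx}) if $r\ge1$. Suppose now that $r<1$, so that $|f-h_u|\le3L$ on $B$. This is enough if $u\in\mathcal C_r$, or if $u\in\mathcal E_r$ and $\alpha=1$. Two cases remain.

\emph{The disc meets no arc.} We have $f(x)-h_u(x)=(f-q_u)(x)-(f-q_u)(Px)$, so (\ref{eq:taylor}) gives $|f-h_u|\le2Lr^\alpha$ on $B$.

\emph{The disc meets exactly one arc and $\alpha>1$.} The nearest point $p$ is then in $B$, so this arc is the one which defines $e$. By (\ref{eq:flat}), $\Gamma\cap B$ is included in the strip
\[
T=\{x:\ \operatorname{dist}(x,\,p+\R e)\le L(2r)^\alpha\},
\]
and $|T\cap B|\le Cr^{1+\alpha}$. If $x\in B\setminus T$, the segment $[x,Px]$ lies in $B$ and is parallel to the strip, so it avoids $\Gamma$. Applying (\ref{eq:taylor}) at $x$ gives $|f(x)-f(Px)|\le Lr+Lr^\alpha\le 2Lr$, and hence $|f(x)-h_u(x)|\le3Lr$ by (\ref{eq:crude}). Since $\alpha\le2$,
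\[
\int_B|f-h_u|\le3L\,|T\cap B|+3Lr\,|B|\le Cr^{1+\alpha}. \qedhere
\]
\end{proof}

The areas of $\mathcal E_r$ and $\mathcal C_r$ satisfy standard bounds, which are also used in \cite{CM}. We include their proof for completeness.

\begin{lemma}
\label{lem:area}
For all $r>0$, we have $|\mathcal E_r|\le Cr$ and $|\mathcal C_r|\le Cr^\alpha$.
\end{lemma}

\begin{proof}
Both areas are at most $1$, so we may suppose that $r$ is small and consider only the finitely many arcs within distance $1$ of $Q$. The $r$-neighbourhood of an arc of length $\ell$ is covered by at most $1+\ell/r$ discs of radius $2r$. This bounds $|\mathcal E_r|$, and also $|\mathcal C_r|$ if $\alpha=1$.

Let $\alpha>1$ and let $\gamma,\gamma'$ be two distinct arcs. They leave any common point $z$ in different directions. In a small open disc $D_z$ centred at $z$, the angle at $z$ between $x\in\gamma$ and $x'\in\gamma'$ is thus bounded below, which gives $|x-z|\le C_z|x-x'|$. Cover the compact set $\gamma\cap\gamma'$ with finitely many $D_z$. The pairs $(x,x')\in\gamma\times\gamma'$ which belong to none of the corresponding $D_z\times D_z$ form a compact set, on which $|x-x'|$ is positive and hence bounded below. For small $r$, a disc $B(u,r)$ which meets both arcs therefore satisfies $|u-z|\le(1+2C_z)r$ for one of these finitely many $z$. Summing over pairs of arcs gives $|\mathcal C_r|\le Cr^2\le Cr^\alpha$.
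\end{proof}

\subsection{Main proof}
\label{app:main}

\begin{proof}[Proof of Theorem \ref{th:main}]
At each $u\in Q\setminus\Gamma$, Lemma \ref{lem:ridge} with $h=h_u$ and Lemma \ref{lem:approx} give
\[
|Sf(u)|\le C\delta^3\int_\delta^\infty\Big(r^\alpha+r^{\alpha-1}\one_{\mathcal E_r}(u)+\one_{\mathcal C_r}(u)\Big)\frac{dr}{r^4}.
\]
We integrate over $u$ and apply Lemma \ref{lem:area}:
\[
\|Sf\|_1\le C\delta^3\int_\delta^\infty r^{\alpha-4}\,dr=\frac{C}{3-\alpha}\,\delta^\alpha .
\]
This is (\ref{eq:main}). Let $s<\alpha$. If $j'\le j_M$ then $2^{\alpha j'}\le2^{(\alpha-s)j_M}\,2^{sj'}$, which gives the bound $O(2^{sj'})$. Finally, the sum in (\ref{eq:sum}) is at most
\[
C\sum_{j\le j_M}\ \sum_{j'\le[j/\alpha]}2^{(\alpha-s)j'}\le\frac{C}{1-2^{s-\alpha}}\sum_{j\le j_M}2^{(\alpha-s)j/\alpha}<+\infty. \qedhere
\]
\end{proof}

\end{document}
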